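\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\Ree}{\mathbb{R}}
\newcommand{\Cee}{\mathbb{C}}
\newcommand{\Nee}{\mathbb{N}}
\newcommand{\Zee}{\mathbb{Z}}
\newcommand{\Qee}{\mathbb{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\fin}{\hfill$\Box$}

\newdefinition{defn}{Definition}
\newdefinition{thm}{Theorem}
\newdefinition{lem}{Lemma}
\newdefinition{cor}{Corollary}
\newdefinition{exmp}{Example}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}
\title{A Weyl law for the discontinuities of linear systems governed by difference equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a linear continuous-time difference equation with constant delays, a jump at the initial time may reappear at every sum of delays, but contributions that arrive along different paths may cancel. We determine how many jumps survive, for arbitrary real matrices and for continuous initial functions with a left limit at zero. If there is a jump at all, the number of jumps up to time $T$ is $\kappa T^d+O(T^{d-\eta})$, with $\kappa,\eta>0$ and $d$ an integer. For $d=1$, the jump times form finitely many arithmetic progressions, up to a finite set. For $d\geq2$, the asymptotic law also holds in windows of any fixed length, so the time between consecutive jumps tends to zero. All solutions have a dwell time if and only if the characteristic function is a polynomial in a single exponential. The main tool is a theorem of Skolem--Mahler--Lech type in several variables: the support of a complex holonomic sequence is a semilinear set from which a sparse set has been removed.
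\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

This paper deals with the jumps of the solutions of
\begin{equation}\label{sys}
x(t)=\sum_{k=1}^{N}A_k\,x(t-r_k),\qquad t\geq0,
\end{equation}
where $x(t)\in\Ree^n$, the $A_k$ are real matrices, and the delays $0<r_1<\dots<r_N$ are constant. Such equations arise from neutral systems and from transport and waves on networks~\cite{hale,cms}. They do not smooth their solutions. A mismatch at $t=0$ between the initial function and the equation is carried forward, and it may reappear at any time of the set
$$
\cT=\{m_1r_1+\dots+m_Nr_N\;:\;m_1,\dots,m_N\in\Nee\}.
$$
As a preliminary to their Lyapunov--Krasovskii analysis of~(\ref{sys}), Damak, Di~Loreto, Lombardi and Andrieu~\cite[Section~2.1]{damak} enumerate $\cT$. They observe that its gaps are bounded below for commensurate delays, and have infimum zero for rationally independent ones. However, $\cT$ is only a list of candidates. The jump at time $t$ is a sum of matrix products, one for each succession of delays adding up to $t$, and this sum may vanish. We ask how many of the candidates are true discontinuities, and whether the true ones still crowd together.

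Discontinuities are tracked in the numerical integration of delay equations~\cite{bellen}, and the dependency graph of a system can be used to discard some candidates~\cite{wille}. A related counting problem, for wave packets on a metric graph, was solved in~\cite{cs} and refined in~\cite{ct}. In that model every arrival at a vertex produces new packets, so that cancellations play no role.

With cancellations, the question concerns the zero coefficients of a rational series, in as many variables as there are rationally independent delays. In one variable it is answered by the Skolem--Mahler--Lech theorem~\cite{lech}. For one-variable recurrences with polynomial coefficients, the zeros form finitely many arithmetic progressions and a set of density zero~\cite{bezivin,methfessel}; a dynamical generalization is given in~\cite{bgt}. In several variables, exact descriptions exist in positive characteristic~\cite{ab,dong}, and it is pointed out in~\cite{ab} that they have no counterpart in characteristic zero. The results known to us in characteristic zero either restrict the arithmetic nature of the coefficients~\cite{bs}, or concern the cone containing the support and the gaps between the degrees that occur~\cite{ar}. They do not give the asymptotic number of nonzero coefficients of a general rational series.

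We prove that the support of a holonomic sequence on $\Zee^D$, and in particular of a rational series, is contained in finitely many disjoint sets of the form $u+\Nee v_1+\dots+\Nee v_e$, and fills each of them up to a sparse set (Theorem~\ref{thm-structure}). The sparse set is small in large boxes, and also in strips of bounded width and irrational slope. To our knowledge this is new for $D\geq2$. For~(\ref{sys}), with a continuous initial function that has a left limit at $0$, it has the following consequences. No stability or Diophantine assumption is needed.
\begin{itemize}
\item If a linear output has a jump, its number of jumps up to time $T$ is $\kappa T^d+O(T^{d-\eta})$, with $d$ an integer. If $d\geq2$, its number of jumps in $[t,t+h[$ is equivalent to $d\kappa h\,t^{d-1}$ for every fixed $h>0$ (Theorem~\ref{thm-weyl}).
\item The exponent $d$ has an algebraic expression. It is explicit for scalar equations, and when the generating function of the jumps has an irreducible denominator (Theorem~\ref{thm-exponent}).
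\item The jumps of every solution are separated by a dwell time if and only if the characteristic function is a polynomial in one exponential, whether or not the delays are commensurate (Corollary~\ref{cor-dwell}).
\end{itemize}
The saving $\eta>0$ depends on the data and is not claimed to be optimal, and we give no general algorithm for $\kappa$.

Section~\ref{sec2} turns the problem into one on a lattice. Section~\ref{sec3} recalls the properties of holonomic sequences that we need, and Section~\ref{sec4} describes their supports. The discontinuities are counted in Section~\ref{sec5}. Section~\ref{sec6} treats the exponent and the dwell time. One algebraic proof is postponed to the Appendix.

We use the following notation. The set $\Nee$ contains $0$, $|E|$ is the cardinality of $E$, $\|\cdot\|$ is the Euclidean norm, and $\be_1,\be_2,\dots$ is the canonical basis. For $m\in\Zee^D$ we write $z^m=z_1^{m_1}\cdots z_D^{m_D}$, and $\theta=(\theta_1,\dots,\theta_D)$ with $\theta_i=z_i\,\partial/\partial z_i$. The translates of a sequence $c:\Zee^D\to\Cee$ are $(\tau^ac)(m)=c(m+a)$, and its support is $\{m:c(m)\neq0\}$. We often use the elementary fact that a nonzero polynomial $g$ in $D$ variables has at most $(\deg g)L^{D-1}$ zeros in $\{0,\dots,L-1\}^D$.

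\section{Jumps of the solutions}\label{sec2}

\subsection{Generating function}\label{sec2-1}

Throughout, the initial function $\varphi$ is continuous on $[-r_N,0[$ and has a limit $\varphi(0^-)$. By the method of steps, the solution is right-continuous and has left limits. Let $J(t)=x(t)-x(t^-)$ for $t\geq0$, and $J(t)=0$ for $t<0$. Then
\begin{equation}\label{jump}
J(0)=\xi:=\sum_{k=1}^NA_k\varphi(-r_k)-\varphi(0^-),\qquad
J(t)=\sum_{k=1}^NA_kJ(t-r_k)\quad(t\neq0).
\end{equation}
We fix a real matrix $C$ with $n$ columns and study the set
$$
\cJ=\{t\geq0\;:\;CJ(t)\neq0\}\subset\cT
$$
of discontinuities of the output $Cx$. For the state itself, $C=I_n$. A continuous forcing term in~(\ref{sys}) would only change $\xi$ in~(\ref{jump}). The results therefore also apply to the jumps of $\dot x$ in a neutral equation $\dot x(t)=\sum_kA_k\dot x(t-r_k)+f(t,x_t)$, along any global solution with $C^1$ initial function for which $t\mapsto f(t,x_t)$ is continuous.

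The group $\Gamma=\Zee r_1+\dots+\Zee r_N$ is free, of some rank $D\leq N$. We choose a basis $\omega=(\omega_1,\dots,\omega_D)$ of $\Gamma$, write $r_k=\omega\cdot\alpha_k$ with $\alpha_k\in\Zee^D$, and put
$$
\Delta(z)=I_n-\sum_{k=1}^NA_kz^{\alpha_k}.
$$
Consider the formal series $\sum_m c(m)z^m$ which have, for each $T$, finitely many nonzero terms with $\omega\cdot m\leq T$. A nonzero series of this kind has a unique term with least $\omega\cdot m$, and is inverted by a geometric series. These series thus form a field containing $\Cee(z)$, on which the derivation $\theta_i$ multiplies $c(m)$ by $m_i$. The Laurent polynomial $\det\Delta$ has constant term $1$, and its other exponents satisfy $\omega\cdot m>0$. In this field, (\ref{jump}) gives
\begin{equation}\label{gen}
F(z):=\sum_{m\in\Zee^D}CJ(\omega\cdot m)\,z^m=C\Delta(z)^{-1}\xi .
\end{equation}
Since $\cJ$ is countable, there is a real row vector $\ell$ with $\ell CJ(t)\neq0$ for all $t\in\cJ$. The scalar sequence
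\begin{equation}\label{seq}
c(m)=\ell\,CJ(\omega\cdot m)
\end{equation}
has the rational generating function $\ell F$, and $m\mapsto\omega\cdot m$ is a bijection from its support onto $\cJ$.

For a given $\xi$, replacing each $A_k$ by $\mathrm{e}^{-\mu r_k}A_k$ multiplies $J(t)$ by $\mathrm{e}^{-\mu t}$ and leaves $\cJ$ unchanged. Taking $\mu$ large, we see that every possible set $\cJ$ already occurs for a system satisfying the stability conditions of~\cite{damak}.

\begin{exmp}\label{ex1}
Let $r_1/r_2$ be irrational, $\omega=(r_1,r_2)$, $C=I_2$, and
$$
A_1=\frac12\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
A_2=\frac12\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
$$
Every product of these matrices is invertible. They anticommute, so
$$
\Delta(z)^{-1}=\frac{I_2+z_1A_1+z_2A_2}{1-\frac14(z_1^2+z_2^2)}.
$$
For every $\xi\neq0$, the candidate $m_1r_1+m_2r_2$ is a discontinuity if and only if $m_1$ and $m_2$ are not both odd.
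\end{exmp}

\subsection{Cells and thin sets}\label{sec2-2}

\begin{defn}
A \emph{cell} of dimension $e\geq0$ is a set $S=\iota(\Nee^e)$, where $\iota:\Zee^e\to\Zee^D$ is affine and injective. Its \emph{direction} is the real vector space spanned by the differences of its points.
\end{defn}

The map $\iota$ is determined by $S$ up to the order of the coordinates. Finite unions of cells are called semilinear sets, and we use the following classical result about them.

\begin{thm}\label{thm-es}\cite{es,ito}
The finite disjoint unions of cells form a Boolean algebra of subsets of $\Zee^D$. It contains the half-spaces $\{m:\lambda\cdot m>\beta\}$ with $\lambda\in\Zee^D$ and $\beta\in\Zee$.
\end{thm}

A time window corresponds to a strip in the lattice. We call $\sigma\in\Ree^e$ \emph{admissible} if its coordinates are positive and rationally independent, and we set
$$
\Sigma_\sigma(t,h)=\{k\in\Nee^e\;:\;t\leq\sigma\cdot k<t+h\}.
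$$

\begin{lem}\label{lem-strip}
If $e\geq2$, $\sigma$ is admissible and $h>0$, then
$$
|\Sigma_\sigma(t,h)|\sim\frac{h\,t^{e-1}}{(e-1)!\,\sigma_1\cdots\sigma_e}\qquad(t\to\infty).
$$
\end{lem}
\begin{pf}
For $e=2$, the cardinality is $\sum_{0\leq j\leq t/\sigma_2}\psi(t-j\sigma_2)+O(1)$, where $\psi(s)$ is the number of multiples of $\sigma_1$ in $[s,s+h[$. This is a $\sigma_1$-periodic step function with mean $h/\sigma_1$. The claim follows from the equidistribution of an irrational rotation, which is uniform in the starting point. For $e>2$, we sum the estimate in dimension $e-1$ over the last coordinate.\fin
\end{pf}

\begin{defn}\label{def-thin}
A set $Z\subset\Nee^e$ is \emph{thin} if
\begin{enumerate}
\item[$i)$] $|Z\cap[0,T]^e|=O(T^{e-\eta})$ as $T\to\infty$, for some $\eta>0$;
\item[$ii)$] when $e\geq2$, $|Z\cap\Sigma_\sigma(t,h)|=o(t^{e-1})$ as $t\to\infty$, for all admissible $\sigma$ and all $h>0$.
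\end{enumerate}
For $e=0$ this means that $Z$ is empty. Given $c:\Zee^D\to\Cee$, a cell $\iota(\Nee^e)$ is \emph{null} if $c$ vanishes on it, and \emph{full} if $\{k\in\Nee^e:c(\iota(k))=0\}$ is thin.
\end{defn}

\section{Holonomic sequences}\label{sec3}

The statements of this section belong to the theory of holonomic systems~\cite{bernstein,zeilberger}. We prove them in the form in which they are used.

\subsection{Basic properties}\label{sec3-1}

\begin{defn}
For $c:\Zee^D\to\Cee$ and $l\in\Nee$, let $\cF_l(c)$ be the complex vector space spanned by the sequences $m\mapsto p(m)c(m+a)$, where $p$ is a polynomial of degree at most $l$ and $a\in\{-l,\dots,l\}^D$. The sequence $c$ is \emph{holonomic} if $\dim\cF_l(c)=O(l^D)$.
\end{defn}

\begin{lem}\label{lem-hol}
$i)$ The sequence~(\ref{seq}) is holonomic.\\
$ii)$ If $c$ is holonomic and $\iota:\Zee^e\to\Zee^D$ is affine and injective, then $c\circ\iota$ is holonomic.
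\end{lem}
\begin{pf}
$i)$ Write $\ell F=P/Q$ with Laurent polynomials $P$ and $Q$. The generating function of $p\,\tau^ac$ is $p(\theta)(z^{-a}P/Q)$. Hence every element of $\cF_l(c)$ has a generating function $G/Q^{l+1}$, where the exponents of the Laurent polynomial $G$ lie in a box of side $O(l)$ that depends only on $l$.

$ii)$ If $e=D$, then $\iota$ is invertible over $\Qee$, so every element of $\cF_l(c\circ\iota)$ has the form $f\circ\iota$ with $f\in\cF_{O(l)}(c)$. In general, $\iota$ extends to an injective affine map on $\Zee^D$. It therefore remains to treat the restriction $c'(m')=c(m',0)$ to $\Zee^{D-1}$. Choose $f_1,\dots,f_s\in\cF_l(c)$ whose restrictions form a basis of $\cF_l(c')$. For $0\leq j\leq l$, the sequence
$$
f_{ij}(m',m_D)=m_D(m_D-1)\cdots(m_D-j+1)\,f_i(m',m_D-j)
$$
lies in $\cF_{2l}(c)$, vanishes for $0\leq m_D<j$, and equals $j!\,f_i(m',0)$ for $m_D=j$. Evaluating a linear relation at $m_D=0,1,\dots,l$ in turn shows that the $f_{ij}$ are independent. Thus $(l+1)s=O(l^D)$.\fin
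\end{pf}

Let $\cR=\Cee[m_1,\dots,m_D]$, and let $\cK$ be its field of fractions. With a holonomic sequence $c$ we associate
$$
M=\sum_{a\in\Zee^D}\cR\,\tau^ac,\qquad W=\cK\otimes_{\cR}M,\qquad\rho=\dim_{\cK}W.
$$
A linear relation between translates of $c$ holds in $W$ if and only if, after multiplication by some nonzero polynomial, it becomes an identity on $\Zee^D$ with polynomial coefficients. Each $\tau^a$ acts on $W$ as a semilinear bijection, so it maps subspaces to subspaces of the same dimension. The rank $\rho$ is finite, since $s$ independent translates give $\dim\cF_l(c)\geq s\binom{l+D}{D}$ for large $l$.

\subsection{One-sided recurrences}\label{sec3-2}

The next lemma is a version of the existence of $b$-functions, see~\cite[Chapter~5]{sst} and~\cite{sabbah87}. It expresses $c(m)$ through values in a prescribed open half-space, except on finitely many rational hyperplanes. The role of such hyperplanes for holonomic difference systems was established by Sabbah~\cite{sabbah92}.

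\begin{lem}\label{lem-b}
Let $c$ be holonomic and $w\in\Ree^D\setminus\{0\}$. There are a nonzero vector $\lambda\in\Zee^D$, a nonzero polynomial $b$ in one variable, a finite set $B\subset\{a\in\Zee^D:w\cdot a>0\}$ and polynomials $p_a\in\cR$ such that
\begin{equation}\label{brel}
b(\lambda\cdot m)\,c(m)=\sum_{a\in B}p_a(m)\,c(m+a)\qquad\text{for all }m\in\Zee^D.
\end{equation}
\end{lem}
\begin{pf}
The proof is given in the Appendix.\fin
\end{pf}

\section{Support of a holonomic sequence}\label{sec4}

In this section, $c$ is any holonomic sequence on $\Zee^D$, with $D\geq1$. We first cut the space into chambers, in each of which the support is either empty or without large holes. We then show that, once periodic cancellations are set aside, the absence of large holes forces the zeros to be thin.

\subsection{Propagation of zeros}\label{sec4-1}

\begin{lem}\label{lem-chamber}
There are nonzero vectors $\lambda_1,\dots,\lambda_s\in\Zee^D$, an integer $\beta\geq0$ and a radius $R>0$ such that each nonempty \emph{chamber}
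$$
\Omega=\{y\in\Ree^D\;:\;\varepsilon_i\,\lambda_i\cdot y>\beta,\ i=1,\dots,s\},\qquad\varepsilon_i\in\{-1,1\},
$$
is of one of two kinds. Either $c$ vanishes on $\Omega\cap\Zee^D$, or every open ball of radius $R$ centered in $\Omega$ meets the support of $c$. In the second case, $\Omega$ is called \emph{live}.
\end{lem}
\begin{pf}
For a finite set $B$, the condition $w\cdot a>0$ for all $a\in B$ is open in $w$. By compactness of the unit sphere, there are $\epsilon>0$ and finitely many relations~(\ref{brel}), with data $(\lambda_i,b_i,B_i)$, such that each unit vector $w$ satisfies $w\cdot a\geq\epsilon$ on at least one of the sets $B_i$. Choose $R$ with $2R\epsilon>\|a\|^2$ for all $a\in\bigcup_iB_i$. Then choose $\beta$ so large that $b_i(\lambda_i\cdot m)\neq0$ whenever $|\lambda_i\cdot y|>\beta$ and $\|m-y\|\leq R$.

Let $\Omega_0$ be the set of $y\in\Omega$ such that $c(m)=0$ whenever $\|m-y\|<R$. It is closed in $\Omega$. To see that it is open, take $y\in\Omega_0$ and a lattice point $m$ with $\|m-y\|=R$. Let $i$ be an index associated with $w=(y-m)/R$. For $a\in B_i$,
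$$
\|m+a-y\|^2=R^2-2R\,w\cdot a+\|a\|^2<R^2,
$$
so $c(m+a)=0$. Then~(\ref{brel}) gives $c(m)=0$. Thus $c$ vanishes on the closed ball of radius $R$ around $y$, and hence on a slightly larger ball. Since $\Omega$ is convex, $\Omega_0$ is either $\Omega$ or empty.\fin
\end{pf}

A nonempty chamber contains arbitrarily large balls, centered at large multiples of any of its points. In particular, no nonzero polynomial vanishes on $\Omega\cap\Zee^D$.

\subsection{Zeros in a live chamber}\label{sec4-2}

For a subgroup $\Lambda\subset\Zee^D$, let $W_\Lambda\subset W$ be the span of the $\tau^ac$ with $a\in\Lambda$. We call $c$ \emph{primitive} if $W_\Lambda=W$ for every $\Lambda$ of finite index. The following reduction accounts for periodic cancellations such as those of Example~\ref{ex1}.

\begin{lem}\label{lem-prim}
There is an integer $q\geq1$ such that all the sequences $m\mapsto c(u+qm)$, $u\in\Zee^D$, are primitive.
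\end{lem}
\begin{pf}
Choose $q$ so that $\dim W_{q\Zee^D}$ is minimal. If $\Lambda$ has finite index $q'$, then $qq'\Zee^D\subset q\Lambda\subset q\Zee^D$, so $W_{q\Lambda}=W_{q\Zee^D}$. For each $a\in\Zee^D$ we thus have an identity
$$
g(m)\,c(m+qa)=\sum_{a'\in\Lambda}p_{a'}(m)\,c(m+qa'),
$$
with a finite sum, polynomial coefficients and $g\neq0$. It remains to replace $m$ by $u+qm$, which leaves $g$ nonzero.\fin
\end{pf}

For linearly independent vectors $v=(v_1,\dots,v_D)$ in $\Zee^D$ and an integer $L\geq1$, we define the box
$$
\Pi_L(v)=\{k_1v_1+\dots+k_Dv_D\;:\;k_i\in\{0,\dots,L-1\}\}.
$$
The proof of the next lemma intersects a set with its translates, as in Szemer\'edi's cube lemma and in~\cite[Sections~2 and~3]{bgt}. It will be essential that the bound does not depend on $v$.

\begin{lem}\label{lem-span}
Let $c$ be primitive with $\rho\geq1$, and put $\eta_0=2^{1-\rho}$. If $E\subset\Pi_L(v)$ and $|E|>3L^{D-\eta_0}$, then the translates $\tau^ac$, $a\in E$, span $W$.
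\end{lem}
\begin{pf}
Fix a proper subspace $U'$ of $W$. For a subspace $U$ containing $c$, put
$$
E_U=\{a\in\Pi_L(v)\;:\;\tau^aU\subset U'\}.
$$
For $1\leq j\leq\rho$, let $f_j$ be the maximum of $L^{-D}|E_U|$ over such $U$ with $\dim U\geq j$. Since $E_W$ is empty, $f_\rho=0$. In view of the choice $U=\cK c$, it suffices to prove $f_1\leq3L^{-\eta_0}$.

Let $U\neq W$ contain $c$, with $\dim U\geq j$. The group $\Lambda=\{a:\tau^aU=U\}$ satisfies $W_\Lambda\subset U$, so it has infinite index. Hence some $v_i$ has no nonzero multiple in $\Lambda$, and the spaces $U_s=U+\tau^{sv_i}U$, $1\leq s<L$, have dimension at least $j+1$. If $a$ and $a+sv_i$ belong to $E_U$, then $a\in E_{U_s}$. The box consists of $L^{D-1}$ lines parallel to $v_i$. We count the ordered pairs of points of $E_U$ lying on a common line, and apply the Cauchy--Schwarz inequality:
$$
\frac{|E_U|^2}{L^{D-1}}\leq|E_U|+2\sum_{s=1}^{L-1}|E_{U_s}|\leq L^D+2L^{D+1}f_{j+1}.
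$$
Therefore $f_j^2\leq L^{-1}+2f_{j+1}$ for $j<\rho$. A descending induction gives $f_j\leq3L^{-2^{j-\rho}}$.\fin
\end{pf}

\begin{lem}\label{lem-box}
Let $c$ be primitive and let $\Omega$ be a live chamber. Then $\rho\geq1$. Moreover, for every box $\Pi_L(v)$ there is a nonzero polynomial $g$, of degree $O(L^{D\rho+1})$ for fixed $v$, with the following property: if $m\in\Omega\cap\Zee^D$ and $g(m)\neq0$, then $c$ has at most $3L^{D-\eta_0}$ zeros in $m+\Pi_L(v)$.
\end{lem}
\begin{pf}
If $\rho=0$, then $pc=0$ for some nonzero $p\in\cR$. Since $\Omega$ is live, $\prod_{\|a\|<R}p(m+a)$ would vanish on $\Omega\cap\Zee^D$, which is impossible.

Let $\bc$ be a column of $\rho$ translates of $c$ forming a basis of $W$, the first one being $c$. There are a nonzero $g_*\in\cR$ and polynomial matrices $G_i^\pm$ with $g_*(m)\bc(m\pm\be_i)=G_i^\pm(m)\bc(m)$ on $\Zee^D$. Iterating along a shortest lattice path from $0$ to $a$, we get
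\begin{equation}\label{transfer}
g_a(m)\,c(m+a)=\pi_a(m)\,\bc(m)\qquad\text{for all }m\in\Zee^D,
\end{equation}
where the polynomial $g_a\neq0$ and the polynomial row $\pi_a$ have degree $O(1+\|a\|)$. Let $g$ be the product of the $g_a$ with $\|a\|<R$, and of all the determinants $\det(\pi_{a_1},\dots,\pi_{a_\rho})$, $a_j\in\Pi_L(v)$, which are not the zero polynomial. There are at most $L^{D\rho}$ determinants, each of degree $O(L)$.

Let $m\in\Omega\cap\Zee^D$ with $g(m)\neq0$, and suppose that $E=\{a\in\Pi_L(v):c(m+a)=0\}$ has more than $3L^{D-\eta_0}$ elements. By Lemma~\ref{lem-span}, there are $a_1,\dots,a_\rho\in E$ such that the $\tau^{a_j}c$ form a basis of $W$. The corresponding determinant is a factor of $g$, so it does not vanish at $m$. Now~(\ref{transfer}) gives $\pi_{a_j}(m)\bc(m)=0$ for all $j$, hence $\bc(m)=0$. By~(\ref{transfer}) again, $c(m+a)=0$ for all $\|a\|<R$. This contradicts the fact that $\Omega$ is live.\fin
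\end{pf}

\begin{lem}\label{lem-full}
If $c$ is primitive, every cell of dimension $D$ contained in a live chamber is full.
\end{lem}
\begin{pf}
Let $\iota(\Nee^D)$ be the cell, $Z=\{k\in\Zee^D:c(\iota(k))=0\}$, and $\nu=D\rho+1$. Given a box $\Pi=\Pi_L(v)$, we apply Lemma~\ref{lem-box} to its image under the linear part of $\iota$, and compose the resulting polynomial with $\iota$. This gives a polynomial $g\neq0$, of degree $O(L^\nu)$ for fixed $v$, such that
\begin{equation}\label{local}
|Z\cap(k+\Pi)|\leq3L^{-\eta_0}|\Pi|\qquad\text{whenever }k\in\Nee^D,\ g(k)\neq0.
\end{equation}
For $Y\subset\Zee^D$ and a finite set $\Sigma\subset\Zee^D$, we have $|Y\cap\Sigma|\leq|Y\cap(\Sigma+a)|+|\Sigma\setminus(\Sigma+a)|$. Averaging over $a\in\Pi$ yields
\begin{equation}\label{average}
|Y\cap\Sigma|\leq\sum_{k\in\Sigma}\frac{|Y\cap(k+\Pi)|}{|\Pi|}+\max_{a\in\Pi}|\Sigma\setminus(\Sigma+a)|.
\end{equation}

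To obtain $i)$ in Definition~\ref{def-thin}, take $\Sigma=\{0,\dots,T-1\}^D$ and the canonical basis for $v$. Then (\ref{local}) and~(\ref{average}) give
$$
|Z\cap\Sigma|\leq3L^{-\eta_0}T^D+O(L^\nu T^{D-1})+DLT^{D-1}.
$$
For $L=\lceil T^{1/(\nu+1)}\rceil$, this is $O(T^{D-\eta_0/(\nu+1)})$.

To obtain $ii)$, let $D\geq2$, fix an admissible $\sigma$ and $h>0$, and put
$$
\Sigma_t=\Sigma_\sigma(t,h),\qquad\delta(Y)=\limsup_{t\to\infty}\frac{|Y\cap\Sigma_t|}{|\Sigma_t|}.
$$
We use boxes that are almost parallel to the strip. Euclid's algorithm applied to $(\sigma_1,\sigma_2)$ gives a basis $v_1,v_2$ of $\Zee\be_1+\Zee\be_2$ with $\sigma\cdot v_1$ and $\sigma\cdot v_2$ nonzero and arbitrarily small. For $i>2$, take $v_i\in\be_i+\Zee v_1$ with $|\sigma\cdot v_i|\leq|\sigma\cdot v_1|$. Hence, for every $L$, there is a box $\Pi=\Pi_L(v)$ on which $|\sigma\cdot a|\leq h/L$.

Let $a\in\Pi$ and $k\in\Sigma_t\setminus(\Sigma_t+a)$. Either some coordinate of $k$ is less than $\|a\|$, which leaves $O(t^{D-2})$ possibilities, or $k$ lies in $\Sigma_\sigma(t,h/L)\cup\Sigma_\sigma(t+h-h/L,h/L)$. By Lemma~\ref{lem-strip}, the last term of~(\ref{average}) with $\Sigma=\Sigma_t$ is therefore at most $(2/L+o(1))|\Sigma_t|$.

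Let first $Y$ be the zero set of a fixed polynomial $p\neq0$. Since the $v_i$ are independent, $|Y\cap(k+\Pi)|\leq(\deg p)L^{D-1}$ for every $k$. So $\delta(Y)\leq(\deg p+2)/L$ for all $L$, and $\delta(Y)=0$. Next take $Y=Z$. For each $L$, with the box just constructed and its polynomial $g$, (\ref{local}) and~(\ref{average}) give
$$
\delta(Z)\leq3L^{-\eta_0}+\delta(\{g=0\})+\frac2L=3L^{-\eta_0}+\frac2L .
$$
Thus $\delta(Z)=0$.\fin
\end{pf}

\subsection{Structure theorem}\label{sec4-3}

\begin{thm}\label{thm-structure}
Let $c:\Zee^D\to\Cee$ be holonomic. Every cell, and hence every semilinear subset of $\Zee^D$ including $\Zee^D$ itself, is a finite disjoint union of cells each of which is null or full.
\end{thm}
\begin{pf}
We use induction on the dimension $e$ of the cell, for all holonomic sequences at once. A single point is null or full. Let $e\geq1$. By Lemma~\ref{lem-hol}, we may replace $c$ by $c\circ\iota$, and so assume that $D=e$ and that the cell is $\Nee^e$. With $q$ as in Lemma~\ref{lem-prim}, $\Nee^e$ is the disjoint union of the cells $u+q\Nee^e$, $u\in\{0,\dots,q-1\}^e$. Making the same replacement for each of them, we may also assume that $c$ is primitive.

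We now split $\Nee^e$ into its intersections with the chambers of Lemma~\ref{lem-chamber} and a remainder. The remainder lies in the finitely many hyperplanes $\lambda_i\cdot m=j$, with $j\in\Zee$ and $|j|\leq\beta$. By Theorem~\ref{thm-es}, each of these sets is a finite disjoint union of cells. The induction hypothesis applies to the cells of dimension less than $e$. A cell of dimension $e$ is not covered by finitely many hyperplanes, so it lies in a chamber. It is full if the chamber is live, by Lemma~\ref{lem-full}, and null otherwise.\fin
\end{pf}

\section{Counting the discontinuities}\label{sec5}

We return to~(\ref{sys}) and assume that $\cJ$ is not empty. Theorem~\ref{thm-structure} applies to the sequence~(\ref{seq}) and gives a partition of $\Zee^D$. Let $S_j=\iota_j(\Nee^{e_j})$, $j=1,\dots,s$, be its full cells. We write $\omega\cdot\iota_j(k)=t_j+\sigma_j\cdot k$, and set
\begin{equation}\label{dkappa}
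\begin{gathered}
\cT_j=t_j+\Nee\sigma_{j,1}+\dots+\Nee\sigma_{j,e_j},\\
d=\max_je_j,\qquad\kappa=\sum_{j:\,e_j=d}\frac{1}{d!\,\sigma_{j,1}\cdots\sigma_{j,d}}.
\end{gathered}
\end{equation}

\begin{thm}\label{thm-weyl}
The vectors $\sigma_j$ are admissible, the sets $\cT_j$ are pairwise disjoint, and their union contains $\cJ$. There is $\eta>0$ such that
\begin{equation}\label{weyl}
|\cJ\cap[0,T]|=\kappa\,T^d+O(T^{d-\eta}).
\end{equation}
Moreover,
\begin{enumerate}
\item[$i)$] if $d=0$, then $\cJ$ is finite;
\item[$ii)$] if $d=1$, then $\cJ$ contains all but finitely many points of each $\cT_j$;
\item[$iii)$] if $d\geq2$, then for every $h>0$,
\begin{equation}\label{localweyl}
|\cJ\cap[t,t+h[\,|\sim d\,\kappa\,h\,t^{d-1}\qquad(t\to\infty).
\end{equation}
In particular, the time between consecutive discontinuities tends to zero.
\end{enumerate}
\end{thm}
\begin{pf}
Since $m\mapsto\omega\cdot m$ is injective, the $\cT_j$ are disjoint and the coordinates of each $\sigma_j$ are rationally independent. If one of these coordinates were negative, a positive proportion of the points $k\in\{0,\dots,T\}^{e_j}$ would correspond to negative times, where $c$ vanishes. This is impossible in a full cell. So $\sigma_j$ is admissible. The $\cT_j$ cover $\cJ$ because $c$ vanishes outside the full cells.

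For $e_j\geq1$, the number of $k\in\Nee^{e_j}$ with $t_j+\sigma_j\cdot k\leq T$ is
$$
\frac{T^{e_j}}{e_j!\,\sigma_{j,1}\cdots\sigma_{j,e_j}}+O(T^{e_j-1}).
$$
These points lie in a box of side $O(T)$, so $c\circ\iota_j$ vanishes at $O(T^{e_j-\eta})$ of them. Each cell with $e_j=0$ contributes one jump. Summing over $j$ gives~(\ref{weyl}) and~$i)$.

Let $d\geq2$. By Lemma~\ref{lem-strip} and Definition~\ref{def-thin}~$ii)$, the cells of dimension $d$ contribute $(d\kappa h+o(1))t^{d-1}$ jumps to $[t,t+h[$. The other cells contribute $O(t^{d-2})$. This proves~$iii)$.

Finally, let $d=1$ and $e_j=1$. Let $u+\Zee v$, with $\omega\cdot v>0$, be the set of lattice points on the line through $S_j$. Choose a polynomial $p$ which vanishes on every $S_i$ not contained in this line, and which does not vanish identically on the line. The rational function $p(\theta)\ell F$ then has the form $z^uf(z^v)$, where $f$ is the Laurent series in one variable with coefficients $p(u+kv)\,c(u+kv)$. Write $Q_1(z)f(z^v)=P_1(z)$ with Laurent polynomials $P_1$ and $Q_1\neq0$. Keeping only the exponents in one coset of $\Zee v$, chosen to contain an exponent of $Q_1$, we see that $f$ is rational. The Skolem--Mahler--Lech theorem~\cite{lech} states that the indices of the zero coefficients of a complex rational series in one variable form an ultimately periodic set. Since $p$ has finitely many zeros on the line, the zero set of $c\circ\iota_j$ in $\Nee$ is ultimately periodic. It is also thin, and therefore finite.\fin
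\end{pf}

By~(\ref{weyl}), the numbers $d$ and $\kappa$ do not depend on the choices made above. In Example~\ref{ex1} we may take three full cells, each with $\sigma_j=(2r_1,2r_2)$, so $d=2$ and $\kappa=3/(8r_1r_2)$. The next example shows that thin sets cannot be avoided, even for a scalar equation. It also shows how Theorem~\ref{thm-structure} turns a few nonzero jumps into almost all of them.

\begin{exmp}\label{ex2}
Take $\omega=(1,\sqrt2,\sqrt3)$, $C=1$, $\xi\neq0$ and
$$
5\,x(t)=x(t-\omega_1)+x(t-\omega_2)+x(t-\omega_1-\omega_3)-x(t-\omega_2-\omega_3).
$$
The candidates are the times $\omega\cdot m$ with $m$ in $\mathcal{C}=\{m\in\Nee^3:m_3\leq m_1+m_2\}$. For $m\in\Nee^3$, expanding~(\ref{gen}) gives
$$
J(\omega\cdot m)=5^{-m_1-m_2}\binom{m_1+m_2}{m_1}K(m)\,\xi,
$$
where $K(m)$ is the coefficient of $y^{m_3}$ in $(1+y)^{m_1}(1-y)^{m_2}$. The missing jumps are thus the integral zeros of the binary Krawtchouk polynomials~\cite{kl}. For instance,
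$$
2K(m_1,m_2,2)=(m_1-m_2)^2-(m_1+m_2)
$$
vanishes exactly at the points $(m_1,m_2)=\frac12(j^2+j,\,j^2-j)$, $j\in\Zee$. An infinite subset of a parabola is not semilinear, so by Theorem~\ref{thm-es} the support is not semilinear either.

Nevertheless, all but $O(T^{3-\eta})$ of the candidates in $[0,T]$ are true discontinuities. By Theorem~\ref{thm-structure}, it suffices to check that no cell $S=u+\Nee v_1+\Nee v_2+\Nee v_3\subset\mathcal{C}$ of dimension $3$ is null. Put $q=|\det(v_1,v_2,v_3)|$. For $m,m'\in\Nee^3$ and every large prime $p$, we have $K(pm+m')\equiv K(m)K(m')$ modulo $p$. So if $m$ and $m'$ are in the support, then so is $pm+m'$ for all large primes $p$. Taking $p\equiv1\pmod q$, we see that the residues of the support modulo $q$ are closed under addition. They include $\be_1$, $\be_2$ and $\be_1+\be_3$, hence all residues occur. Next, $K(m)\equiv\binom{m_1+m_2}{m_3}\pmod2$, so $K(m)$ is odd when $m\in\mathcal{C}$ and $m_1+m_2+1$ is a power of $2$. Thus some point $m$ of the support lies in the interior of the cone spanned by the $v_i$. Choose $m'$ in the support with $m+m'\equiv u\pmod q$. For large primes $p\equiv1\pmod q$, the point $pm+m'$ belongs both to $S$ and to the support.
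\end{exmp}

\section{Exponent and dwell time}\label{sec6}

\subsection{Value of the exponent}\label{sec6-1}

For a nonzero Laurent polynomial $P$, let $V(P)\subset\Ree^D$ be the span of the differences of its exponents, and let $\mathrm{Newt}(P)$ be the convex hull of its exponents. Let $Q$ be the least common denominator of the entries of $F$ in the ring of complex Laurent polynomials. It divides $\det\Delta$.

\begin{thm}\label{thm-exponent}
Assume that $\cJ$ is not empty.
\begin{enumerate}
\item[$i)$] The exponent $d$ is the dimension of the algebraic set defined by the ideal $\{p\in\cR:p(\theta)F=0\}$.
\item[$ii)$] For each irreducible factor $P$ of $Q$, the space $V(P)$ is contained in the direction of some $S_j$, so that $d\geq\dim V(P)$. Moreover, $d\leq\dim V(Q)$. In particular, $d=\dim V(Q)$ if $Q$ is irreducible.
\item[$iii)$] If $n=1$ and all $A_k$ are nonzero, then $d=D$.
\end{enumerate}
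\end{thm}
\begin{pf}
$i)$ The equality $p(\theta)F=0$ means that $p$ vanishes on the support. A polynomial which vanishes on a cell outside a thin set vanishes on the affine hull of the cell. The algebraic set is therefore the union of the complex affine hulls of the $S_j$.

$ii)$ The geometric series for $1/Q$ is supported in a translate of $V(Q)$. So the support of $F$ lies in finitely many such translates, and $i)$ gives $d\leq\dim V(Q)$.

Suppose that a subspace $V\subset\Ree^D$ is not contained in the direction of any $S_j$. For each $j$, there is then a vector $\lambda_j\in\Zee^D$, not orthogonal to $V$, such that $\lambda_j\cdot m$ takes a constant value $\beta_j$ on $S_j$. Consequently,
\begin{equation}\label{kill}
\prod_{j=1}^s(\lambda_j\cdot\theta-\beta_j)\,F=0.
\end{equation}
We show that this is impossible for $V=V(P)$. If $(\lambda_j\cdot\theta)P=GP$ for a Laurent polynomial $G$, a comparison of Newton polytopes shows that $G$ is constant. Then $\lambda_j$ is orthogonal to $V(P)$, which was excluded. So $P$ does not divide $(\lambda_j\cdot\theta)P$, and each operator in~(\ref{kill}) raises by one the order of any pole along $P=0$. Some entry of $F$ has such a pole, which contradicts~(\ref{kill}).

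$iii)$ Here $F=C\xi/\Delta$ with $C\xi\neq0$, and $V(\Delta)=\Ree^D$. If $d<D$, the choice $V=\Ree^D$ gives~(\ref{kill}) with nonzero vectors $\lambda_j$. Let $\mathcal{E}$ be the set of fractions $G/\Delta^{l+1}$, where $l\in\Nee$ and the exponents of $G$ lie in $l\cdot\mathrm{Newt}(\Delta)$. It contains $1/\Delta$, and by the quotient rule it is stable under each operator $\lambda\cdot\theta-\beta$. It suffices to show that such an operator, with $\lambda\in\Zee^D\setminus\{0\}$ and $\beta\in\Zee$, annihilates no nonzero element of $\mathcal{E}$. If it annihilates $G/\Delta^{l+1}$, this function is homogeneous. Writing $y^\lambda z=(y^{\lambda_1}z_1,\dots,y^{\lambda_D}z_D)$ for a scalar $y$, we then have
$$
G(y^\lambda z)\,\Delta(z)^{l+1}=y^\beta\,G(z)\,\Delta(y^\lambda z)^{l+1}.
$$
Let $\gamma>0$ be the difference between the largest and the smallest exponent of $y$ in $\Delta(y^\lambda z)$. If $G\neq0$, the corresponding difference is at most $l\gamma$ on the left and equals $(l+1)\gamma$ on the right. Hence $G=0$.\fin
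\end{pf}

\subsection{Dwell time}\label{sec6-2}

We say that $\cJ$ has a \emph{dwell time} if the distances between its distinct points have a positive lower bound.

\begin{cor}\label{cor-one}
A nonempty set $\cJ$ has a dwell time if and only if $d\leq1$ and the full cells of dimension one are all parallel.
\end{cor}
\begin{pf}
Two cells of dimension one are parallel exactly when their steps $\sigma_{j,1}$ are commensurate. Under the stated condition, $\cJ$ lies in finitely many translates of a single group $h\Zee$, so it has a dwell time. If $d\geq2$, it has none, by Theorem~\ref{thm-weyl}~$iii)$. In the remaining case, Theorem~\ref{thm-weyl}~$ii)$ shows that $\cJ$ contains two disjoint infinite arithmetic progressions with incommensurate steps. They come arbitrarily close, by Kronecker's theorem.\fin
\end{pf}

We can now state what replaces, for true discontinuities, the distinction between commensurate and rationally independent delays made in~\cite{damak}.

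\begin{cor}\label{cor-dwell}
Let $C=I_n$ and $\chi(s)=\det\big(I_n-\sum_{k=1}^NA_k\mathrm{e}^{-sr_k}\big)$.
\begin{enumerate}
\item[$i)$] If $\chi(s)$ is a polynomial in $\mathrm{e}^{-sh}$ for some $h>0$, then $\cJ$ has a dwell time, with a lower bound independent of $\varphi$.
\item[$ii)$] Otherwise, $\cJ$ has no dwell time whenever $\xi$ lies outside a certain finite union of proper subspaces of $\Ree^n$.
\end{enumerate}
In particular, all solutions have a dwell time if and only if the assumption of $i)$ holds.
\end{cor}
\begin{pf}
The function $\chi$ is obtained from $\det\Delta$ by the substitution $z^m=\mathrm{e}^{-s\,\omega\cdot m}$. So the assumption of $i)$ means that $\omega\cdot m\in h\Nee$ for every exponent $m$ of $\det\Delta$. The same is then true of $1/\det\Delta$. By Cramer's rule, $\cJ\subset E+h\Nee$ for a finite set $E$ independent of $\xi$, which proves $i)$.

For $ii)$, note that $\det\Delta$ is not a monomial, and let $P$ be one of its irreducible factors. Since $\det(\Delta^{-1})$ has a pole along $P=0$, so does some entry of $\Delta^{-1}$. The vectors $\xi\in\Ree^n$ for which $\Delta^{-1}\xi$ has no such pole thus form a proper subspace. Take $\xi$ outside these finitely many subspaces, so that every $P$ divides $Q$. If $\cJ$ had a dwell time, Corollary~\ref{cor-one} and Theorem~\ref{thm-exponent}~$ii)$ would place all the spaces $V(P)$, and hence $V(\det\Delta)$, in one line. Let $v$ generate the lattice points of this line, with $h=\omega\cdot v>0$. Since $\det\Delta$ has constant term $1$ and its other exponents satisfy $\omega\cdot m>0$, it would be a polynomial in $z^v$. This contradicts the assumption on $\chi$.

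Finally, every $\xi\in\Ree^n$ occurs, as one sees by choosing $\varphi$ with $\varphi(-r_k)=0$ for all $k$ and $\varphi(0^-)=-\xi$.\fin
\end{pf}

\begin{exmp}\label{ex3}
Let $r_1/r_2$ be irrational, take the state as output, and assume that all coordinates of $\xi$ are nonzero. For
$$
x_1(t)=\tfrac12\,x_2(t-r_1),\qquad x_2(t)=\tfrac12\,x_1(t-r_2),
$$
we have $\chi(s)=1-\frac14\mathrm{e}^{-s(r_1+r_2)}$. There is a dwell time, although the delays are rationally independent. For
$$
x_1(t)=\tfrac12\,x_1(t-r_1),\qquad x_2(t)=\tfrac12\,x_2(t-r_2),
$$
we have $\cJ=\Nee r_1\cup\Nee r_2$, so $d=1$ and there is no dwell time. For
$$
x(t)=\tfrac12\,x(t-r_1)+\tfrac12\,x(t-r_2)-\tfrac14\,x(t-r_1-r_2),
$$
we have $d=2$ by Theorem~\ref{thm-exponent}~$iii)$. The last two systems have the same denominator $Q=(1-\frac12z_1)(1-\frac12z_2)$, and the same characteristic function. Thus either bound of Theorem~\ref{thm-exponent}~$ii)$ can be attained while the other is strict, and $\chi$ alone does not determine $d$.
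\end{exmp}

\appendix
\section{Proof of Lemma~\ref{lem-b}}

The group $\Lambda=\{a\in\Zee^D:w\cdot a=0\}$ has rank less than $D$, so there is a nonzero $\lambda\in\Zee^D$ orthogonal to it. Put
$$
M_+=\sum_{w\cdot a>0}\cR\,\tau^ac,\qquad I=\{p\in\cR\;:\;pc\in M_+\}.
$$
The $\cR$-module $M_+$ is stable under $\tau^a$ for $a\in\Lambda$, and $I$ is an ideal. We must find a polynomial $b\neq0$ with $b(\lambda\cdot m)\in I$. If $I=\cR$, we take $b=1$. Otherwise, by the Nullstellensatz, it suffices to show that $\lambda\cdot m$ is constant on each irreducible component $X\subset\Cee^D$ of the zero set of $I$.

The ideal $\mathfrak{p}$ of $X$ is a minimal prime over $I$, hence an associated prime of $\cR/I$. So there is $g\in\cR$ such that the sequence $f=gc$ satisfies
\begin{equation}\label{ass}
pf\in M_+\quad\Longleftrightarrow\quad p\in\mathfrak{p}\qquad(p\in\cR).
\end{equation}
Let $H=\{a\in\Lambda:X+a=X\}$. We proceed in two steps.

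In the first step, we show that
\begin{equation}\label{indep}
\sum_{a\in E}\tau^a(q_af)\neq0
\end{equation}
whenever $E\subset\Zee^D$ is a nonempty finite set of points pairwise incongruent modulo $H$, and $q_a\in\cR\setminus\mathfrak{p}$ for all $a\in E$. Suppose that the sum vanishes. After a translation, we may assume that $0\in E$ and that $w\cdot a\geq0$ on $E$. The terms with $w\cdot a>0$ lie in $M_+$. For a nonzero $a\in E\cap\Lambda$, the irreducible set $X-a$ has the same dimension as $X$ and differs from it, so it does not contain $X$. Since $\mathfrak{p}$ is prime, there is a polynomial $p\notin\mathfrak{p}$ vanishing on all these sets $X-a$. For each such $a$, the polynomial $p(\cdot-a)$ lies in $\mathfrak{p}$, so that by~(\ref{ass}),
$$
p\,\tau^a(q_af)=\tau^a\big(p(\cdot-a)\,q_af\big)\in M_+.
$$
Multiplying the vanishing sum by $p$, we obtain $p\,q_0f\in M_+$. By~(\ref{ass}), $p\,q_0\in\mathfrak{p}$, which is a contradiction. This proves~(\ref{indep}).

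In the second step, we count dimensions. The box $\{-l,\dots,l\}^D$ contains at least $l^{D-\mathrm{rank}\,H}$ points $a$ which are pairwise incongruent modulo $H$. The affine Hilbert function of $X$ has degree $\dim X$. Hence, for some $\epsilon>0$ and all $l\geq1$, there are at least $\epsilon\,l^{\dim X}$ polynomials $q$ of degree at most $l$ which are linearly independent modulo $\mathfrak{p}$. By~(\ref{indep}), the corresponding sequences $\tau^a(qf)$ are linearly independent over $\Cee$, and they belong to $\cF_{l+\deg g}(c)$. Since $c$ is holonomic, it follows that
$$
\dim X\leq\mathrm{rank}\,H.
$$
On the other hand, for $y\in X$, the set $X$ contains $y+H$, and hence its Zariski closure $y+\mathrm{span}_{\Cee}H$, which has dimension $\mathrm{rank}\,H$. As $X$ is irreducible, $X=y+\mathrm{span}_{\Cee}H$. Since $H\subset\Lambda$, the form $\lambda\cdot m$ is constant on $X$.\fin

\begin{thebibliography}{99}

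\bibitem{hale} J.K.~Hale, S.M.~Verduyn Lunel, Introduction to Functional Differential Equations, Springer, New York, 1993.

\bibitem{cms} Y.~Chitour, G.~Mazanti, M.~Sigalotti, Stability of non-autonomous difference equations with applications to transport and wave propagation on networks, Netw. Heterog. Media 11 (2016) 563--601.

\bibitem{damak} S.~Damak, M.~Di~Loreto, W.~Lombardi, V.~Andrieu, Stability analysis for a class of linear systems governed by difference equations, arXiv:1312.7210 (2013).

\bibitem{bellen} A.~Bellen, M.~Zennaro, Numerical Methods for Delay Differential Equations, Oxford University Press, 2003.

\bibitem{wille} D.R.~Will\'e, C.T.H.~Baker, The tracking of derivative discontinuities in systems of delay-differential equations, Appl. Numer. Math. 9 (1992) 209--222.

\bibitem{cs} V.L.~Chernyshev, A.I.~Shafarevich, Statistics of Gaussian packets on metric and decorated graphs, Phil. Trans. R. Soc. A 372 (2014) 20130145.

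\bibitem{ct} V.L.~Chernyshev, A.A.~Tolchennikov, How the permutation of edges of a metric graph affects the number of points moving along the edges, arXiv:1410.5015 (2014).

\bibitem{lech} C.~Lech, A note on recurring series, Ark. Mat. 2 (1953) 417--421.

\bibitem{bezivin} J.-P.~B\'ezivin, Une g\'en\'eralisation du th\'eor\`eme de Skolem--Mahler--Lech, Quart. J. Math. Oxford 40 (1989) 133--138.

\bibitem{methfessel} C.~Methfessel, On the zeros of recurrence sequences with non-constant coefficients, Arch. Math. 74 (2000) 201--206.

\bibitem{bgt} J.P.~Bell, D.~Ghioca, T.J.~Tucker, The dynamical Mordell--Lang problem, arXiv:1401.6659 (2014).

\bibitem{ab} B.~Adamczewski, J.P.~Bell, On vanishing coefficients of algebraic power series over fields of positive characteristic, Invent. Math. 187 (2012) 343--393.

\bibitem{dong} R.~Dong, D.~Shafrir, Skolem--Mahler--Lech in rings of positive characteristic: a shorter proof and a multi-dimensional generalization, arXiv:2609.03127 (2026).

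\bibitem{bs} J.~Bell, D.~Smertnig, $D$-finite multivariate series with arithmetic restrictions on their coefficients, arXiv:2202.00415 (2022).

\bibitem{ar} F.~Aroca, G.~Rond, Support of Laurent series algebraic over the field of formal power series, arXiv:1802.07083 (2018).

\bibitem{es} S.~Eilenberg, M.P.~Sch\"utzenberger, Rational sets in commutative monoids, J. Algebra 13 (1969) 173--191.

\bibitem{ito} R.~Ito, Every semilinear set is a finite union of disjoint linear sets, J. Comput. System Sci. 3 (1969) 221--231.

\bibitem{bernstein} I.N.~Bernstein, The analytic continuation of generalized functions with respect to a parameter, Funct. Anal. Appl. 6 (1972) 273--285.

\bibitem{zeilberger} D.~Zeilberger, A holonomic systems approach to special functions identities, J. Comput. Appl. Math. 32 (1990) 321--368.

\bibitem{sst} M.~Saito, B.~Sturmfels, N.~Takayama, Gr\"obner Deformations of Hypergeometric Differential Equations, Springer, Berlin, 2000.

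\bibitem{sabbah87} C.~Sabbah, Proximit\'e \'evanescente I, II, Compositio Math. 62 (1987) 283--328 and 64 (1987) 213--241.

\bibitem{sabbah92} C.~Sabbah, Lieu des p\^oles d'un syst\`eme holonome d'\'equations aux diff\'erences finies, Bull. Soc. Math. France 120 (1992) 371--396.

\bibitem{kl} I.~Krasikov, S.~Litsyn, On integral zeros of Krawtchouk polynomials, J. Combin. Theory Ser. A 74 (1996) 71--99.

\end{thebibliography}

\end{document}
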